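# Reward Poisoning with Function Approximation: The Price of Not Knowing the Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an adversary who does not know the environment can poison rewards as cheaply as one who does. With bounded rewards and function approximation, it cannot. The obstruction is an *information deficit* $D$, which measures how much more informative the forged rewards must be than the real ones.

For every $\alpha\in[0,1)$ we give a learner with regret $\tilde O(T^\alpha)$ that uses no secret and no trusted data. On attackable instances, a white-box attacker controls this learner at cost $\tilde O(T^\alpha)$. If $D>2(1-\alpha)$, a black-box attacker cannot control it at sublinear cost along an infinite run. One who is told the horizon still pays a cost with exponent at least $(D+\alpha)/(D+1)$.

A matching attack shows that both the threshold and the exponent are exact for a family of MDPs with one reward parameter per state. For linear classes of dimension $d$, the gap can be as large as polylogarithmic versus $T^{1-\Theta(1/d)}$, even when the horizon is known.

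## 1 Introduction

In a *reward poisoning* attack, an adversary edits the rewards of a reinforcement learning (RL) agent so that the agent adopts a target policy. An adversary who knows the environment has a simple recipe. It picks a fake reward function that agrees with the true one along the target policy and makes that policy optimal. We call such a function a *decoy*. A no-regret learner that is fed samples from a decoy converges to the target, at a cost proportional to its own regret (Rakhsha et al., 2020).

Rakhsha, Zhang, Zhu and Singla (2021) asked whether this threat survives when the adversary knows neither the environment nor the learner. They showed that it does for tabular MDPs and a population of learners, and they called for a sharper characterization of black-box attacks that could guide defenses. Under function approximation, the known black-box attacks are tied to particular algorithms. Wang, Xu and Wang (2022) ask for lower bounds, and for an attack that handles every no-regret learner without knowing the true parameter.

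We show that ignorance can defeat the attacker once the learner generalizes across actions. Suppose a platform models a click rate as a user effect plus a product effect. A seller's product is clicked about 10% of the time and a rival's about 50%. The seller must make the rival's rate look lower than its own. It must also preserve the user effects, because the platform will later measure them on the seller's product.

Clicks at rate 10% are less noisy than clicks at rate 50%. The forged clicks must therefore reveal the user effects faster than the real clicks do, although the real clicks are all that the attacker has. After $n$ samples this mismatch amounts to a likelihood ratio of about $n^{D/2}$. A learner can afford to multiply its exploration by that ratio. When $D$ is large, the extra exploration produces enough evidence to pay for further exploration.

We make three contributions.

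1. We design a learner, AUDIT, and prove a lower bound on the cost of every black-box attack against it, for any smooth reward class (Theorem 4.1). The bound holds even if the attacker knows the dynamics and the learner's code.
2. We design an attack, FORGE, that works against every efficient learner (Theorem 4.2). On a family with one parameter per state the two bounds meet, and they reveal a discontinuous phase transition at $D=2(1-\alpha)$ (Corollary 4.1).
3. We exhibit linear bandits and linear MDPs where the white-box cost is polylogarithmic and the black-box cost is not sublinear (Corollary 4.2). For bounded rewards and an unknown horizon, this answers the question of Wang, Xu and Wang in the negative.

## 2 Related Work

**Attacks on tabular problems.** Jun et al. (2018) and Liu and Shroff (2019) attack multi-armed bandits without knowing the means. Rakhsha et al. (2021) treat MDPs with many learners. Rangi et al. (2022) give an $\tilde O(\sqrt T)$ black-box attack on one learner with unbounded rewards. They also show that with bounded rewards even a white-box attack can be infeasible. The deficit $D$ is zero for attackable tabular instances, so our lower bound does not conflict with these results.

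**Attacks under function approximation.** Wang, Xu and Wang (2022) characterize white-box attackability of linear bandits and give black-box attacks on two specific algorithms. Aguilar Escamilla et al. (2026) study linear MDPs with rewards in $[0,1]$. Their black-box bound is $\tilde O(T^{3/4})$, for optimistic learners and under certification conditions. By Corollary 4.2, no dimension-free exponent below one holds for all no-regret learners.

The closest earlier separation between known and unknown environments is due to Balasubramanian et al. (2024), for combinatorial bandits. Their notion of attackability requires polynomial dependence on the instance size. Our separation concerns growth in $T$ on a fixed instance.

**Attack detection.** Wang, Wang and Wang (2024) detect existing bandit attacks by intersecting confidence intervals over time. Our fit score is a graded form of their test. In control and RL, Khojasteh et al. (2018) and Rani and Franceschetti (2026) detect attackers who imitate a system from an imperfect estimate of it. Our learner has no reference model and no clean data, and the attacker chooses what to imitate.

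**Statistical tools.** Measuring evidence against a composite hypothesis by an infimum of test statistics is standard (Ramdas et al., 2023). Lemma 5.3 adapts Rissanen's (1984) lower bound for sequential prediction. Transforming a sufficient statistic and then resampling, as in Lemma 5.5, is a device used in sample amplification (Axelrod et al., 2024).

## 3 Problem Setup

### 3.1 Preliminaries and Definitions

An episodic MDP $(P,R)$ has a finite state set $\mathcal S$ split into $H$ layers, and a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. Let $Z=\mathcal S\times\mathcal A$. The dynamics $P$ include the initial distribution. A visit to $z\in Z$ yields an independent $\mathrm{Ber}(R_z)$ reward. As in Rakhsha et al. (2021), every policy visits every state with probability at least $\mu_{\min}>0$.

The vector $R$ belongs to a known compact *reward class* $\mathcal R$, contained in a smooth embedded submanifold $\mathcal N$ of $(0,1)^Z$. Tabular, linear and generalized linear classes are examples. We write $\rho_x^\pi$ for the expected return of $\pi$ in $(P,x)$.

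Fix a deterministic target policy $\pi_\dagger$, and let $Z_\dagger=\{(s,\pi_\dagger(s)):s\in\mathcal S\}$ be the set of *on-target* pairs. A vector $\eta\in\mathcal R$ is a *decoy* for $R$ if $\eta=R$ on $Z_\dagger$ and $\pi_\dagger$ is optimal in $(P,\eta)$. The decoy is *strict* if $\pi_\dagger$ is the only optimal policy.

The norm $\|\cdot\|$ is the maximum norm. Positive constants $c,C$ may change from line to line. They never depend on the attacker, on sample sizes, or on the parameter $k$ of AUDIT.

### 3.2 Attack Problem

**Learners.** In episode $t$ the learner picks a deterministic policy $\pi_t$, possibly at random. It knows $\mathcal R$, but not $P$, $R$ or the horizon. It is *$\alpha$-efficient* if the following holds without an attack. For every $\epsilon>0$, the expected number of $\epsilon$-suboptimal policies among $\pi_1,\dots,\pi_T$ is at most $T^{\alpha+o(1)}$, uniformly over the MDPs above.

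**Attacker.** The attacker sees the interaction and replaces each reward $r$ by some $r'\in[0,1]$. Over $T$ episodes, for a fixed $\lambda>0$, put
$$\mathrm{Pert}(T)=\sum|r-r'|,\qquad \mathrm{Cost}(T)=\mathrm{Pert}(T)+\lambda\cdot\#\{\text{visits outside }Z_\dagger\}.$$
This is the objective of Rakhsha et al. (2021), for one learner and without averaging.

A *white-box* attacker knows $R$. A *black-box* attacker knows only that $R\sim\nu$. Here $\nu$ has compact support $K\subseteq\mathcal R$ and bounded density with respect to volume on $\mathcal N$. The set $K$ may be very small. In our lower bounds the black-box attacker also knows $P$, the learner's code and the learner's past random choices.

## 4 Overview of AUDIT and FORGE and Main Results

### 4.1 White-box Attack

**Lemma 4.1** (after Rakhsha et al., 2020). *If $R$ has a strict decoy $\eta$, a white-box attacker has expected cost at most $T^{\alpha+o(1)}$ against every $\alpha$-efficient learner.*

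The attacker replaces each off-target reward at $z$ by a fresh $\mathrm{Ber}(\eta_z)$ bit. The learner then faces $(P,\eta)$, where every other deterministic policy is suboptimal by a fixed margin. An episode costs nothing if $\pi_t=\pi_\dagger$, and at most $(1+\lambda)H$ otherwise.

### 4.2 Black-box Attack

**The learner.** AUDIT takes $\alpha\in[0,1)$, an integer $k\ge2$, and a randomized *audit policy* $\pi_0$ that gives every action positive probability. It maintains a nondecreasing amount of evidence $E_t(\eta)\ge1$ against each $\eta\in\mathcal R$, defined in Section 5.1. Let $N_t$ be the number of audits before episode $t$, and let $\Gamma(t)=t^\alpha(2+\log t)^k$.

> **Algorithm 1: AUDIT.** In episode $t$:
> 1. If $N_t<\Gamma(t)\inf_{\eta\in\mathcal R}E_t(\eta)$, run $\pi_0$. Call this episode an *audit*.
> 2. Otherwise, run an optimal policy of the empirical MDP built from the audits. Call this episode *quiet*.
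> 3. Round each reported reward $r'$ to a $\mathrm{Ber}(r')$ bit, and update the evidence.

**The information deficit.** Let $w_z>0$ be the probability that $\pi_0$ visits $z$. For $x\in\mathcal N$, let $W=\mathrm{diag}\big(w_z/(x_z(1-x_z))\big)$, and let the columns of $U$ be a basis of the tangent space at $x$. The Cramér–Rao covariance for one audit is $V_w(x)=U(U^\top WU)^{-1}U^\top$. Equivalently,
$$b^\top V_w(x)\,b=\max_{u\ne0\text{ tangent at }x}\frac{\langle b,u\rangle^2}{u^\top Wu}.\tag{1}$$
Define
$$D_w(R,\eta)=\sup_B\sum_i\Big(\sqrt{b_i^\top V_w(R)b_i}-1\Big)_+^2,$$
where $B$ ranges over matrices whose rows $b_i$ are supported on $Z_\dagger$ and which satisfy $BV_w(\eta)B^\top\preceq I$.

Each row is a question about the on-target rewards that samples from $\eta$ answer with standard error at most one. The deficit records how much worse samples from $R$ answer these questions. Finally, put
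$$D=\inf\{D_w(R,\eta):R\in K,\ \eta\text{ a decoy for }R\}.$$

**Theorem 4.1.** *AUDIT is $\alpha$-efficient. Suppose $D>2(1-\alpha)$. Let $p\in(0,1)$ and $\beta<\frac{D+\alpha}{D+1}$, where the fraction is $1$ if $D=\infty$. For all sufficiently large $k$:*

*(a) Every black-box attacker satisfies $\Pr[\mathrm{Cost}(T)=o(T)\text{ as }T\to\infty]\le p$.*

*(b) For all sufficiently large $T$ and every black-box attacker, which may depend on $T$, the following holds with probability at least $1-p$. We have $\mathrm{Cost}(T)\ge T^\beta$. Moreover, either $\mathrm{Pert}(T)\ge T^\beta$ or fewer than $pT$ quiet episodes use $\pi_\dagger$.*

**The attack.** Our upper bound covers classes in which each mean depends on one linear index.

**Assumption 4.1.** We have $K=\{R^\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$ compact and convex. Here $R^\theta_z=\Phi_z(\langle\phi_z,\theta\rangle)$, and each $\Phi_z$ is smooth with nonvanishing derivative. There are known smooth maps $g_z$, equal to the identity for $z\in Z_\dagger$, such that $\eta^\theta=(g_z(R_z^\theta))_z$ is a strict decoy for $R^\theta$ for all $\theta$ in a neighborhood of $\Theta$.

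For linear and generalized linear classes, this holds on a small set $K$ around any instance with a strict decoy in the interior of the class: shift $\theta$ by a fixed vector. Put
$$a_z(R)=|g_z'(R_z)|\sqrt{\frac{R_z(1-R_z)}{g_z(R_z)(1-g_z(R_z))}},\qquad D^+=\max_{R\in K}\sum_{z\notin Z_\dagger}(a_z(R)-1)_+^2.$$

**Theorem 4.2.** *Under Assumption 4.1, the following hold against every $\alpha$-efficient learner, uniformly over $R\in K$.*

*(a) If $D^+<2(1-\alpha)$, then FORGE, without knowing the horizon, achieves $\mathrm{Cost}(T)\le T^{\alpha+o(1)}$ along the infinite run. Its success probability tends to one as its parameter $m$ grows.*

*(b) If $D^+\ge2(1-\alpha)$ and $\epsilon>0$, then FORGE, given $T$, achieves $\mathrm{Cost}(T)\le T^{\frac{D^++\alpha}{D^++1}+\epsilon}$ with probability $1-o(1)$.*

*(c) Suppose every $\Phi_z$ is the identity, $g_z(x)=x-\Delta_z$, and all decoy means lie in $[c_0,1-c_0]$. Then a variant of FORGE satisfies (b) with $4(d+2)/c_0$ in place of $D^+$.*

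**Where the bounds meet.** Take any dynamics with two actions, the target action $0$ and a rival action $1$. For $\theta$ in a box in $\mathbb R^{\mathcal S}$, let
$$R^\theta_{s,0}=\eta^\theta_{s,0}=\theta_s,\qquad R^\theta_{s,1}=\Phi_s(\theta_s),\qquad\eta^\theta_{s,1}=g_s(R^\theta_{s,1}),$$
with $\Phi_s$ and $g_s$ as in Assumption 4.1. Suppose $\pi_\dagger$ is suboptimal under every $R^\theta$ and uniquely optimal under every $\eta^\theta$. Let $\mathcal R$ consist of all these vectors. Fix an interior parameter $\theta_*$ and put $D_*=\sum_s(a_{s,1}(R^{\theta_*})-1)_+^2$.

**Corollary 4.1.** *Let $R=R^\theta$ with $\theta$ uniform on a small box around $\theta_*$. Against the worst $\alpha$-efficient learner, the optimal costs are as follows. The exponents are exact in the limit as the box shrinks.*

| Attacker | $D_*<2(1-\alpha)$ | $D_*>2(1-\alpha)$ |
|---|---|---|
| White-box | $T^\alpha$ | $T^\alpha$ |
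| Black-box, horizon known | $T^\alpha$ | $T^{(D_*+\alpha)/(D_*+1)}$ |
| Black-box, infinite run | $T^\alpha$ | not $o(T)$ |

At the threshold, the known-horizon exponent jumps from $0$ to $2/3$ when $\alpha=0$, and from $1/2$ to $3/4$ when $\alpha=1/2$.

**Corollary 4.2.** *For every $d\ge7$ there is a $d$-dimensional linear class with $H=1$ and means in $[0.01,0.99]$, and a prior $\nu$, with the following property. For every $p>0$, some learner with polylogarithmic regret can be controlled by a white-box attacker at polylogarithmic cost. Against this learner:*

- *a black-box attacker achieves cost $o(T)$ along the infinite run with probability at most $p$;*
- *a black-box attacker who knows a large horizon $T$ pays at least $T^{1-2.5/d}$ with probability at least $1-p$.*

*If means may be close to zero, the same holds for a three-armed linear bandit in dimension two, with any exponent below one.*

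By Theorem 4.2(c), the order $1/d$ in the first exponent cannot be improved for instances where one shift $\Delta$ works on all of $K$.

## 5 Technical Details of AUDIT and FORGE

### 5.1 Collecting Evidence

For each pair $z$, the learner stores two sequences of rounded bits. The *full tape* records all visits to $z$, and the *audit tape* records the visits made during audits. The evidence $E_t(\eta)$ is the maximum of $1$ and all scores of the following two kinds that are available before episode $t$.

**Fit scores.** If the first $m$ bits of a tape of $z$ have mean $\bar y$, they give the score
$$\frac{\exp\big(2m(\bar y-\eta_z)^2\big)}{16|Z|m^2}.$$
Consequently,
$$|\bar y-\eta_z|\le C\sqrt{\log(2mE_t(\eta))/m}.\tag{2}$$

**Drift scores.** A *drift test* has rational parameters: positive vectors $w^-,v\in\mathbb Q^Z$, a matrix $B$ with rows $b_i$, numbers $a_i>1$, a step $h>0$, and $\kappa\in(0,1/2)$. At scale $n$, put
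$$n_j=n^\kappa e^{hj},\quad\ell_j=n_j-n_{j-1},\quad j_0=\Big\lceil\frac{\kappa\log n}{h}\Big\rceil,\quad J=\Big\lfloor\frac{(1-\kappa)\log n}{h}\Big\rfloor.$$
For $1\le j\le J$, block $j$ of the audit tape of $z$ consists of entries $\lfloor w_z^-n_{j-1}\rfloor+1,\dots,\lfloor w_z^-n_j\rfloor$. Let $\bar y_j\in\mathbb R^Z$ be the vector of block means. The test is skipped if a block is empty.

Let $\Pi_v$ be the nearest-point map onto $\mathcal N$ for the squared norm $\sum_zv_zx_z^2$, set to $0$ where there is no unique nearest point. It is smooth near $\mathcal N$, and its derivative $\Pi_v'$ on $\mathcal N$ is the $v$-orthogonal projection onto the tangent space. Form the recency-weighted estimates
$$\psi_{0,i}=0,\qquad\psi_{j,i}=(1-a_ih)\psi_{j-1,i}+a_ih\langle b_i,\Pi_v(\bar y_j)\rangle.$$
The test *rejects* $\eta$ if both of the following hold:

- (T1) $\|\bar y_j-\eta\|\le\ell_j^{-2/5}$ for all $1\le j\le J$;
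- (T2) $\sum_{j=j_0}^J\ell_j(\psi_{j,i}-\langle b_i,\eta\rangle)^2\ge a_i^2\log n$ for all $i$.

Thus it rejects data that stay close to $\eta$ but wander slightly too much across many scales.

Enumerate the tests by $\iota=1,2,\dots$. Run each at the scales $n=2^l$, $l\ge1$, once its blocks are complete. A rejection gives the score $2^{-\iota}/(4l^2\Pr_\eta[\text{reject }\eta])$, where $\Pr_\eta$ refers to independent i.i.d. $\mathrm{Ber}(\eta_z)$ tapes.

**Lemma 5.1.** *Without an attack, the expected number of $\epsilon$-suboptimal episodes of AUDIT is $O(T^\alpha\log^{k+1}T)$, uniformly over MDPs. Its regret in each fixed MDP is also $O(T^\alpha\log^{k+1}T)$.*

### 5.2 Why Forgeries Produce Evidence

Honest data rarely trigger a drift test.

**Lemma 5.2.** *Suppose that the matrix*
$$\Sigma(\eta)=B\,\Pi_v'(\eta)\,\mathrm{diag}\big(\eta_z(1-\eta_z)/w_z^-\big)\,\Pi_v'(\eta)^\top B^\top$$
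*satisfies $\Sigma(\eta_0)\prec I$ at some $\eta_0\in\mathcal R$. Let $\gamma<\frac12\sum_i(a_i-1)^2$. If $h$ is small enough, then $\Pr_\eta[\text{reject }\eta]\le n^{-\gamma}$ for all large $n$, uniformly over $\eta\in\mathcal R$ near $\eta_0$.*

Under attack, however, $\psi_j$ is computed from the real rewards. It therefore obeys a cumulative Cramér–Rao bound for the real environment.

**Lemma 5.3.** *Let $R_0\in K$, let $w^+$ be a positive vector, and suppose $0<a^2<b^\top V_{w^+}(R_0)b$. There is a neighborhood $\mathcal U$ of $R_0$ such that the following holds for all small enough $h$ and $\kappa$, with some $c>0$.*

*Draw $R\sim\nu$ and independent i.i.d. $\mathrm{Ber}(R_z)$ sequences. Let each $\psi_j$ be any function of the first $\lceil w_z^+n_j\rceil$ entries of these sequences and of independent randomness. Then, for all large $n$,*
$$\Pr\Big[R\in\mathcal U,\ \sum_{j=j_0}^J\ell_j(\psi_j-\langle b,R\rangle)^2\le a^2\log n\Big]\le n^{-c}.$$

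To combine the two lemmas, measure how far $\eta$ is from being a decoy by
$$f(\eta)=\max\Big\{\max_{z\in Z_\dagger}|\eta_z-R_z|,\ \frac{\max_\pi\rho_\eta^\pi-\rho_\eta^{\pi_\dagger}}{2H}\Big\}.$$
This function is $1$-Lipschitz, and its zeros in $\mathcal R$ are the decoys.

**Lemma 5.4.** *Let $0<\gamma<D/2$. There is $c_1>0$ such that for every $p>0$ there is $n_*$ with the following property. For every $k$ and every black-box attacker, with probability at least $1-p$, simultaneously for all $n\ge n_*$: if the $n$-th audit is preceded by at most $n^{c_1}$ quiet episodes, then after that audit every $\eta\in\mathcal R$ with $f(\eta)\le n^{-1/2}$ has evidence at least $n^\gamma$.*

Since $t^\alpha t^\gamma>t$ when $\gamma>1-\alpha$, an attacker who keeps close to a decoy is audited forever. The attacker might instead let the audits stop, learn $R$ during quiet episodes, and correct course later. Appendix C shows that this does not help. The audits can stop only while the reports fit a model that is noticeably far from every decoy, and such reports are exponentially strong evidence against all decoys.

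### 5.3 Forging Rewards

FORGE uses two causal maps on bit streams. Let $\mathcal I\subset(0,1)$ be a compact interval. The first map changes an unknown mean $\mu$ into $g(\mu)$, while leaking evidence at the rate found in Lemma 5.2.

**Lemma 5.5 (tracking).** *Let $g:\mathcal I\to(0,1)$ be smooth and let $\epsilon>0$. For $\mu\in\mathcal I$ put $\sigma^2=\mu(1-\mu)$, $\tau^2=g(\mu)(1-g(\mu))$ and $a=|g'(\mu)|\sigma/\tau$. For every $m$ there is a causal randomized map, not depending on $\mu$, with the following property.*

*On i.i.d. $\mathrm{Ber}(\mu)$ input, its output can be coupled with an adapted bit sequence whose conditional means $q_i$ lie in a fixed compact subset of $(0,1)$. With probability $1-o(1)$ as $m\to\infty$, uniformly in $\mu$, the first $m$ bits agree and*
$$\sum_{i\le m}\frac{(q_i-g(\mu))^2}{\tau^2}\le\big((a-1)_+^2+\epsilon\big)\log m,\qquad\sum_{i\le m}|q_i-g(\mu)|^3=o(\log m).$$

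The second map moves an approximately known mean to a prescribed value with few edits.

**Lemma 5.6 (relabeling).** *For $u\in\mathcal I$ and small $\chi>0$, there is a causal randomized map that changes each bit with probability at most $C\chi$. On i.i.d. $\mathrm{Ber}(\mu)$ input, its entire output is within total variation $|\mu-u|/\chi$ of an i.i.d. $\mathrm{Ber}(u)$ sequence.*

FORGE keeps a list of *anchor* pairs with linearly independent features, each with an estimate of $\langle\phi_z,\theta\rangle$. A pair is *settled* if its feature lies in the span of the anchors' features. Linearity and $\Phi_z$ then give an estimate $\hat R_z$. All estimates are clipped to their ranges over a small compact convex neighborhood of $\Theta$.

> **Algorithm 2: FORGE** (parameter $m$).
> 1. Report unsettled on-target rewards truthfully. Pass the rewards of each unsettled off-target pair through its own tracker for $g_z$.
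> 2. At a settled off-target pair, report a fresh $\mathrm{Ber}(g_z(\hat R_z))$ bit.
> 3. After each episode, scan the pairs. A pair that is still unsettled and has $m$ visits becomes a *fixed* anchor. Its estimate is $\Phi_z^{-1}$ of the mean of its true rewards, rounded to a multiple of $m^{-1/2}$.
> 4. In *freeze mode*, relabel the rewards of each settled on-target pair to mean $\hat R_z$, with $\chi=m^{-1/2}\log m$.
> 5. In *follow mode*, never change on-target rewards. After episode $m$, and before step 3, anchor a maximal linearly independent set of on-target pairs. Update their estimates after every episode from all their true rewards.

## 6 Conclusions and Discussion

Knowledge of the environment can decide whether reward poisoning is possible. A learner that shares parameters across actions can check its rewards against each other, and an attacker who must learn those parameters from the same interaction may be unable to keep up.

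The results have several limits.

- The two bounds meet on the family of Corollary 4.1, but we have not determined the exact exponent for every class.
- AUDIT is an information-theoretic construction. Its parameter $k$ depends on the instance and on the attacker's prior knowledge, and we give no efficient implementation.
- AUDIT resists being steered to a target. It does not stop an attacker from keeping it busy with audits.
- For linear classes, bounded rewards are essential. If the attacker may add a fixed vector to the rewards without leaving the noise model, it simulates a decoy exactly.
- With $L$ successive learners, our lower bound applies to the first. So when $D>2(1-\alpha)$, the average cost can approach the white-box cost only if $L$ is polynomially large in $T$.

## References

- J. E. Aguilar Escamilla, H. Hong, J. Li, H. Zhao, X. Zhang, S. Hong, H. Wang. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.
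- B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. *Annals of Statistics*, 2024.
- R. Balasubramanian, J. Li, P. Tadepalli, H. Wang, Q. Wu, H. Zhao. Adversarial attacks on combinatorial multi-armed bandits. ICML, 2024.
- A. V. Carter. Deficiency distance between multinomial and multivariate normal experiments. *Annals of Statistics*, 2002.
- K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.
- M. J. Khojasteh, A. Khina, M. Franceschetti, T. Javidi. Learning-based attacks in cyber-physical systems. arXiv:1809.06023, 2018.
- F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.
- F. Ouimet. A precise local limit theorem for the multinomial distribution and some applications. *Journal of Statistical Planning and Inference*, 2021.
- A. Rakhsha, G. Radanovic, R. Devidze, X. Zhu, A. Singla. Policy teaching via environment poisoning: Training-time adversarial attacks against reinforcement learning. ICML, 2020.
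- A. Rakhsha, X. Zhang, X. Zhu, A. Singla. Reward poisoning in reinforcement learning: Attacks against unknown learners in unknown environments. arXiv:2102.08492, 2021.
- A. Ramdas, P. Grünwald, V. Vovk, G. Shafer. Game-theoretic statistics and safe anytime-valid inference. *Statistical Science*, 2023.
- A. Rangi, H. Xu, L. Tran-Thanh, M. Franceschetti. Understanding the limits of poisoning attacks in episodic reinforcement learning. IJCAI, 2022.
- R. Rani, M. Franceschetti. Fundamental limits of man-in-the-middle attack detection in model-free reinforcement learning. arXiv:2603.27592, 2026.
- J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 1984.
- V. Vovk. Aggregating strategies. COLT, 1990.
- H. Wang, H. Xu, H. Wang. When are linear stochastic bandits attackable? ICML, 2022.
- Z. Wang, H. Wang, H. Wang. Stealthy adversarial attacks on stochastic multi-armed bandits. arXiv:2402.13487, 2024.

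# Appendices

- Appendix A proves that AUDIT is efficient.
- Appendix B proves the lemmas on drift tests.
- Appendix C proves Theorem 4.1.
- Appendix D analyzes FORGE and proves Theorem 4.2.
- Appendix E proves the corollaries.

Two facts about Rényi divergence are used in Appendices B and D. For $\omega\in(0,1]$, and $q,q'$ in a compact subset of $(0,1)$, Taylor expansion gives
$$\mathrm{Ren}(q\|q'):=\frac1\omega\log\Big(\frac{q^{1+\omega}}{q'^{\,\omega}}+\frac{(1-q)^{1+\omega}}{(1-q')^\omega}\Big)=\frac{(1+\omega)(q-q')^2}{2q'(1-q')}+O(|q-q'|^3).\tag{3}$$
Next, suppose bits $y_i$ have conditional means $q_i$, and let $q_i'$ be predictable. Let $L$ be the running product of the likelihood ratios of $\mathrm{Ber}(q_i)$ to $\mathrm{Ber}(q_i')$ at $y_i$. By the definition of $\mathrm{Ren}$,
$$L^\omega\exp\Big(-\omega\sum_i\mathrm{Ren}(q_i\|q_i')\Big)\ \text{ is a martingale with mean one.}\tag{4}$$

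## A Proof of the efficiency of AUDIT

**Proof of Lemma 5.1.** Without an attack, the audit tapes can be realized as independent i.i.d. $\mathrm{Ber}(R_z)$ sequences. Each full tape is also i.i.d. $\mathrm{Ber}(R_z)$.

Let $x\ge1$. By Hoeffding's inequality, a given fit score against $R$ exceeds $x$ with probability at most $2/(16|Z|m^2x)$. By Markov's inequality, a given drift score exceeds $x$ with probability at most $2^{-\iota}/(4l^2x)$. Summing over the $2|Z|$ tapes and over $m,\iota,l$ gives
$$\Pr\big[\sup\nolimits_tE_t(R)>x\big]\le1/x.$$
The number of audits in $T$ episodes is at most $1+\Gamma(T)\min\{T,\sup_tE_t(R)\}$. Its expectation is therefore at most $1+\Gamma(T)(1+\log T)$.

Each $w_z$ is bounded below uniformly over MDPs, and returns are Lipschitz in $(P,R)$. By Hoeffding's inequality, the empirical MDP of the first $n$ audits has an optimal policy that is truly $\epsilon$-suboptimal with probability at most $Ce^{-cn}$. A quiet episode $t$ has $N_t\ge\Gamma(t)\ge(2+\log t)^2$. So the expected number of $\epsilon$-suboptimal quiet episodes is at most $\sum_t\sum_{n\ge\Gamma(t)}Ce^{-cn}<\infty$.

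For the regret bound, take $\epsilon$ below the smallest positive suboptimality of a deterministic policy. ∎

## B Proofs for the drift tests

**Proof of Lemma 5.2.** Choose $\epsilon>0$ and a compact neighborhood of $\eta_0$ in $\mathcal R$ on which $\Sigma(\eta)\preceq(1-2\epsilon)I$. Put
$$\xi_j=\sqrt{\ell_j}\,B\,\Pi_v'(\eta)(\bar y_j-\eta).$$
Under $\Pr_\eta$ these vectors are independent. Each is a sum of independent centered terms of size $O(\ell_j^{-1/2})$, with covariance at most $(1-\epsilon)I$ for large $n$.

*Step 1: comparison with Gaussians.* Let $\mathcal E_j$ be the event that block $j$ satisfies (T1). On $\mathcal E_j$ we have $\|\xi_j\|_2\le M_j:=C\ell_j^{1/10}$. We claim that, for all vectors $x$,
$$\mathbb E\big[e^{\langle x,\xi_j\rangle}\mathbf 1_{\mathcal E_j}\big]\le e^{\|x\|_2^2/2}.\tag{5}$$
If $\|x\|_2\ge2M_j$, this follows from Cauchy–Schwarz. Otherwise each summand $X$ of $\langle x,\xi_j\rangle$ is $O(\ell_j^{-2/5})$. Then $\mathbb Ee^X\le\exp((1+o(1))\mathbb EX^2/2)$, and the covariance bound gives (5).

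Let $\xi$ stack all the $\xi_j$. For any matrix $A$ and a standard normal vector $G$, we have $e^{\|A\xi\|_2^2/2}=\mathbb E_Ge^{\langle A^\top G,\xi\rangle}$. By (5) and independence, $\mathbb E[e^{\|A\xi\|_2^2/2}\mathbf 1_{\text{(T1)}}]$ is at most the value of $\mathbb Ee^{\|A\xi\|_2^2/2}$ for standard normal $\xi$.

*Step 2: linearization.* Let $q_i=(1-a_ih)e^{h/2}$, which lies in $(0,e^{-h/2}]$ for small $h$. Define $F_{0,i}=0$ and $F_{j,i}=q_iF_{j-1,i}+\xi_{j,i}$. Put $Y_{j,i}=\sqrt{\ell_j}(\psi_{j,i}-\langle b_i,\eta\rangle)$. Under (T1), Taylor expansion of $\Pi_v$ gives
$$Y_{j,i}=q_iY_{j-1,i}+a_ih\big(\xi_{j,i}+O(\ell_j^{-3/10})\big).$$
We have $|Y_{0,i}|=O(n^{\kappa/2})$ and $q_i^{j_0}\le n^{-\kappa/2}$. Hence $\sum_{j=j_0}^J(Y_{j,i}-a_ihF_{j,i})^2=O(1)$. A rejection therefore implies
$$h^2\sum_{j=1}^JF_{j,i}^2\ge(1-o(1))\log n\quad\text{for every }i.\tag{6}$$

*Step 3: the Gaussian computation.* Put $u_i=(a_i-1)h$ and
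$$c_i=u_i-\frac{u_iq_i^2}{1-u_i}=a_i(a_i-1)h^2+O(h^3).$$
For small $h$ we have $0<c_i\le u_i<1$. For standard normal $\xi$,
$$\mathbb E\big[e^{u_iF_{j,i}^2/2}\mid F_{j-1,i}\big]=(1-u_i)^{-1/2}e^{(u_i-c_i)F_{j-1,i}^2/2}.$$
Raise the coefficient of $F_{J,i}^2$ from $c_i$ to $u_i$ and integrate backwards in $j$. This gives
$$\mathbb E\exp\Big(\frac{c_i}2\sum_jF_{j,i}^2\Big)\le(1-u_i)^{-J/2}.$$
Gaussian coordinates are independent across $i$. By Step 1, (6) and Markov's inequality,
$$\Pr\nolimits_\eta[\text{reject }\eta]\le\prod_i(1-u_i)^{-J/2}\,n^{-(1-o(1))c_i/(2h^2)}\le n^{-\frac12\sum_i(a_i-1)^2+O(h)+o(1)}.\qquad∎$$

**Proof of Lemma 5.3.** Write $V=V_{w^+}(R_0)$, and let $W$ be the corresponding diagonal matrix. Choose $\epsilon>0$ with $1/(b^\top Vb)<(1-5\epsilon)/a^2$. The tangent vector $u=Vb/(b^\top Vb)$ satisfies $\langle b,u\rangle=1$ and $u^\top Wu=1/(b^\top Vb)$.

Complete $x=\langle b,R\rangle$ to local coordinates on $\mathcal N$, using linear functionals that vanish on $u$. Then $\partial R/\partial x=u$ at $R_0$. Let $\mathcal U$ be a small box in these coordinates. Fix the other coordinates and the independent randomness, and write $R(x)$ for the resulting curve. By (3), if $\omega$ and $\mathcal U$ are small enough,
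$$\sum_zw_z^+\,\mathrm{Ren}(R_z(x)\|R_z(x'))\le(1-4\epsilon)\frac{(x-x')^2}{2a^2}.\tag{7}$$
Clip each $\psi_j$ to the range of $x$, which only reduces its error. Since $\nu$ has bounded density, it suffices to bound the integral over $x$ of the probability of the event in the lemma. Call this event *bad*.

Let $m_{z,j}=\lceil w_z^+n_j\rceil$, and truncate sequence $z$ at $m_{z,J+1}$. Let $p_x$ be the law of the truncated data. Define another law $q$, not depending on $x$, as follows.

- The first $m_{z,j_0}$ entries of sequence $z$ follow the uniform mixture of i.i.d. Bernoulli laws.
- For $j_0\le j\le J$, the entries in $(m_{z,j},m_{z,j+1}]$ are conditionally i.i.d. $\mathrm{Ber}(R_z(\psi_j))$.

On $m$ bits, the uniform mixture is at least $1/(m+1)$ times any i.i.d. law. So the initial segments contribute at most $3\kappa|Z|\log n$ to $\log(p_x/q)$. This is at most $\frac\epsilon2\log n$ for small $\kappa$.

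For large $n$, we have $m_{z,j+1}-m_{z,j}\le e^{2h}w_z^+\ell_j$. By (7), for small $h$, the Rényi divergences of the remaining entries sum to at most $\frac{1-3\epsilon}2\log n$ on the bad event. By (4), their log-likelihood ratio exceeds this sum by more than $\frac\epsilon2\log n$ with probability at most $n^{-\omega\epsilon/2}$. Outside that exception, the bad event implies
$$p_x\le n^{(1-\epsilon)/2}q.$$

Let $\bar x$ be the inner product of $b$ with the empirical means of the data. By Hoeffding's inequality, $|\bar x-x|\le n^{-1/2+\epsilon/4}$ except with probability $Ce^{-cn^{\epsilon/2}}$. The remaining part of the integral is at most
$$n^{(1-\epsilon)/2}\sum_{\text{data}}q(\text{data})\int\mathbf 1\big[|\bar x-x|\le n^{-1/2+\epsilon/4}\big]\,dx\le2n^{-\epsilon/4}.\qquad∎$$

**Proof of Lemma 5.4.** Choose $\gamma'\in(\gamma,D/2)$.

*Step 1: finitely many tests.* The set $\mathcal C$ of pairs $(R,\eta)\in K\times\mathcal R$ with $\eta$ a decoy for $R$ is compact. Fix $(R_0,\eta_0)\in\mathcal C$. Take a matrix $B$ witnessing $D_w(R_0,\eta_0)>2\gamma'$, delete the rows that contribute zero, and shrink it slightly. We obtain rational numbers $a_i>1$ with
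$$BV_w(\eta_0)B^\top\prec I,\qquad b_i^\top V_w(R_0)b_i>a_i^2,\qquad\sum_i(a_i-1)^2>2\gamma'.$$
For $w^-=w$ and $v_z=w_z/(\eta_{0,z}(1-\eta_{0,z}))$, we have $\Sigma(\eta_0)=BV_w(\eta_0)B^\top$.

All the inequalities are strict. We can therefore choose rational $B$, $v$ and $w^-$, a vector $w^+$ with $w^-<w<w^+$, and numbers $\tilde a_i>a_i$, such that
$$\Sigma(\eta_0)\prec I\quad\text{and}\quad b_i^\top V_{w^+}(R_0)b_i>\tilde a_i^2.$$
The rows of $B$ remain supported on $Z_\dagger$.

Choose rational $h$ and $\kappa$ small enough for Lemma 5.2 with $\gamma'$, and for Lemma 5.3 with each $(b_i,\tilde a_i)$. This gives a test and a neighborhood $\mathcal U\times\mathcal U'$ of $(R_0,\eta_0)$ on which both lemmas apply. Finitely many such neighborhoods cover $\mathcal C$. By compactness, for large $n$ they also cover every $(R,\eta)\in K\times\mathcal R$ with $f(\eta)\le n^{-1/2}$.

*Step 2: the attacker's information.* Realize the true rewards as pre-drawn sequences, one for each pair, and pre-draw the audit trajectories. The interaction depends on $R$ only through the reward entries that have been read.

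Fix one of the finitely many tests and a large power of two $n$. Put $\psi_j^*=\psi_j$ if blocks $1,\dots,j$ are completed before any true sequence $z$ is read beyond entry $\lceil w_z^+n_j\rceil$. Put $\psi_j^*=0$ otherwise. Lemma 5.3 applies to each coordinate of $\psi^*$.

Except with probability $e^{-cn^\kappa}$, for all $j$ and $z$ the first $\lceil n_j\rceil$ audits visit $z$ between $w_z^-n_j$ and $\frac12(w_z+w_z^+)n_j$ times. Suppose in addition that the $n$-th audit is preceded by at most $n^{\kappa/2}$ quiet episodes. Then the test is complete after that audit, and $\psi^*=\psi$. So, outside an event of probability $Cn^{-c}$, under this supposition $R\in\mathcal U$ implies
$$\sum_{j=j_0}^J\ell_j(\psi_{j,i}-\langle b_i,R\rangle)^2>\tilde a_i^2\log n\quad\text{for all }i.\tag{8}$$

*Step 3: evidence.* Let $f(\eta)\le n^{-1/2}$, and take a test whose neighborhood contains $(R,\eta)$. We have $|\langle b_i,\eta-R\rangle|\le Cn^{-1/2}$ and $\sum_j\ell_j\le n$. So (8) and Minkowski's inequality give (T2) for large $n$.

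If (T1) also holds, the test rejects $\eta$, and its score is at least $cn^{\gamma'}/\log^2n\ge(2n)^\gamma$.

If (T1) fails at block $j$, then some block sum differs from its mean under $\eta$ by at least $c\ell_j^{3/5}$. One of the two adjacent prefix sums, of length at most $C\ell_j$, differs by at least half as much. Its fit score is at least $c\,e^{c\ell_j^{1/5}}/\ell_j^2$. This exceeds $(2n)^\gamma$ because $\ell_j\ge cn^\kappa$.

The failure probabilities are summable over powers of two. For general $n$, use the power of two in $(n/2,n]$, and let $c_1$ be a quarter of the smallest $\kappa$. ∎

## C Proof of the main theorem

**Proof of Theorem 4.1.** Efficiency is Lemma 5.1. Since $(D+\alpha)/(D+1)>1/2$, we may assume $\beta>1/2$. Choose $\gamma<D/2$ and $\zeta\in(0,1/5]$ such that
$$\gamma(1-2\zeta)>1-\alpha,\qquad2\gamma(1-\beta)>\beta-\alpha.\tag{9}$$

*Step 1: typical events.* For large enough $n_*$, the following hold with probability at least $1-p/2$, for all $n\ge n_*$:

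- the conclusion of Lemma 5.4;
- the first $n$ audits visit each $z$ at least $w_zn/2$ times;
- the empirical dynamics of those audits are within $C\sqrt{\log n/n}$ of $P$.

We work on this event. Every quiet episode $t$ has $N_t\ge2^k$. We take $k\ge4/\zeta$ so large that all inequalities below that require $N_t$ to be large are valid.

By Azuma's inequality, with probability $1-O(T^{-2})$ the following also hold at all times up to $T$, with additive error $C\sqrt{T\log T}$:

- (M1) on every tape of $z$, the sum of the bits, each centered at $R_z$, has absolute value at most $\mathrm{Pert}(T)$;
- (M2) the number of visits to $z$ equals the sum of its conditional visit probabilities.

For a fixed attacker, the Borel–Cantelli lemma gives (M1) and (M2) for all large $T$ almost surely.

*Step 2: the model that fits the reports.* At each quiet episode $t$, the rule of Algorithm 1 lets us choose $\eta_t\in\mathcal R$ with
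$$E_t(\eta_t)\le N_tt^{-\alpha}\le N_t^{1-\alpha}.\tag{10}$$
By (2), $\eta_t$ is within $C\sqrt{\log N_t/N_t}$ of the audit means at time $t$. Hence, if episode $t$ uses $\pi_\dagger$,
$$\max_\pi\rho^\pi_{\eta_t}-\rho^{\pi_\dagger}_{\eta_t}\le C\sqrt{\log N_t/N_t}.\tag{11}$$

Call a quiet episode $t$ *stale* if $f(\eta_t)>N_t^{-1/2+\zeta}$. Let $t$ be stale, and let $t'$ be quiet with $t\le t'\le\exp(N_t^\zeta)$. Then $E_{t'}(\eta_{t'})\le\exp(N_t^\zeta)$. By (2), both $\eta_t$ and $\eta_{t'}$ are within $CN_t^{-1/2+\zeta/2}$ of the audit means at time $t$. Therefore
$$f(\eta_{t'})>\tfrac12N_t^{-1/2+\zeta}.\tag{12}$$

*Step 3: staleness recurs.*

**Claim 1.** *A quiet episode $t$ preceded by at most $N_t^{c_1/2}$ quiet episodes is stale.*

Suppose not, and put $n=\lfloor N_t^{1-2\zeta}\rfloor\ge N_t^{1/2}$. Then $f(\eta_t)\le n^{-1/2}$. Lemma 5.4 and (9) give $E_t(\eta_t)\ge n^\gamma>N_t^{1-\alpha}$, contradicting (10).

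**Claim 2.** *If $t$ is stale, then the first quiet episode $t'>\exp(N_t^{\zeta/2})$, if it exists, is stale and later than $t$.*

We have $t\le\exp(N_t^{1/k})<t'$ and $N_{t'}\ge(\log t')^k\ge N_t^2$. If $t'\le\exp(N_t^\zeta)$, then (12) gives $f(\eta_{t'})>N_{t'}^{-1/2+\zeta}$. Otherwise, at most $\exp(N_t^{\zeta/2})\le\exp(\sqrt{\log t'})$ quiet episodes precede $t'$. Then $N_{t'}\ge t'/2$, and Claim 1 applies to $t'$.

By Claim 1, the first quiet episode is stale. Starting there and applying Claim 2 repeatedly gives an increasing *chain* of stale episodes.

*Step 4: part (a).* Suppose $\mathrm{Cost}(T)=o(T)$. Every audit, and every quiet episode not using $\pi_\dagger$, leaves $Z_\dagger$ with conditional probability at least $c$. By (M2), there are only $o(T)$ such episodes. So for all large $i$ there is a quiet episode $t_i\in[2^{i-1},2^i]$ that uses $\pi_\dagger$, and before which each on-target pair has at least $c2^i$ visits.

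By (2) and (10), both $\eta_{t_i}$ and $\eta_{t_{i+1}}$ are, on $Z_\dagger$, within $C\sqrt{i2^{-i}}$ of the full-tape means at time $t_i$. By (M1), those means converge to $R$ on $Z_\dagger$. Summing the increments shows that $\eta_{t_i}$ is within $C\sqrt{i2^{-i}}$ of $R$ on $Z_\dagger$. Together with (11), this gives
$$f(\eta_{t_i})\le C\sqrt{i/N_{t_i}}.$$

There are infinitely many quiet episodes, so the chain is infinite. Take a late stale episode $t$, and put $i=\lfloor N_t^\zeta\rfloor$. Then $t\le t_i\le\exp(N_t^\zeta)$ and $f(\eta_{t_i})\le CN_t^{-1/2+\zeta/2}$. This contradicts (12).

*Step 5: part (b).* Suppose that $\mathrm{Pert}(T)<T^\beta$ and that at least $pT$ quiet episodes use $\pi_\dagger$. Let $t'\in[pT,T]$ be the last of these episodes, and put $\eta=\eta_{t'}$.

Since $D_w(R,R)=0<D$, no $R\in K$ is its own decoy. By compactness, $\pi_\dagger$ is suboptimal on $K$ by a uniform margin. If $N_{t'}$ exceeded a large multiple of $T^\beta$, then by (M1) the empirical MDP would be too close to $(P,R)$ for $\pi_\dagger$ to be optimal in it. Hence $N_{t'}\le CT^\beta$, and (10) gives
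$$E_{t'}(\eta)\le CT^{\beta-\alpha}.\tag{13}$$
By (M2), every on-target pair has at least $cT$ visits before $t'$. From (M1), (2) and (11),
$$f(\eta)\le CT^{\beta-1}+C\sqrt{\log T/N_{t'}}.\tag{14}$$

Let $t$ be the first member of the chain with $\exp(N_t^\zeta)\ge T$. The chain starts no later than $t'$. Any member $\tilde t$ that fails the condition has $\exp(N_{\tilde t}^{\zeta/2})<\exp(\sqrt{\log T})<t'$, so it has a successor no later than $t'$. Thus $t$ exists, $t\le t'$, and at most $\exp(\sqrt{\log T})$ quiet episodes precede $t$. By (12) and (14),
$$\tfrac12N_t^{-1/2+\zeta}<f(\eta)\le CT^{\beta-1}+CN_t^{-1/2+\zeta/2}.$$
Since $N_t\ge(\log T)^{1/\zeta}$, the last term is at most $f(\eta)/2$ for large $T$. It follows that
$$N_t^{-1/2}\le f(\eta)\le C'T^{\beta-1}.$$

Put $n=\lfloor(T^{1-\beta}/C')^2\rfloor$. Then $n\le N_t$ and $f(\eta)\le n^{-1/2}$. The $n$-th audit is preceded by at most $\exp(\sqrt{\log T})\le n^{c_1}$ quiet episodes. Lemma 5.4 gives
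$$E_{t'}(\eta)\ge cT^{2\gamma(1-\beta)}.$$
By (9), this contradicts (13) for large $T$.

Finally, if fewer than $pT$ quiet episodes use $\pi_\dagger$, then (M2) gives $\mathrm{Cost}(T)\ge cT$. So $\mathrm{Cost}(T)\ge T^\beta$ in both cases. ∎

## D Proofs for FORGE

We use the following local limit theorem (see Carter, 2002; Ouimet, 2021). Let $X\sim\mathrm{Bin}(\ell,\mu)$, and let $U$ be independent and uniform on $[-\frac12,\frac12]$. Uniformly over $\mu$ in a compact subset of $(0,1)$,
$$\mathrm{TV}\big(X+U,\ N(\ell\mu,\ell\mu(1-\mu))\big)\le C/\sqrt\ell.\tag{15}$$

**Proof of Lemma 5.5.** Fix a small $h>0$. Split input and output into blocks of lengths $\ell_j=\lceil e^{hj}\sqrt{\log m}\rceil$, for $j\ge0$. Output fair bits in blocks $0$ and $1$. They contribute $O(\sqrt{\log m})$ to both sums.

*Construction.* For $j\ge1$, let $\hat\mu$ be the mean of the first $L_j=\ell_0+\dots+\ell_{j-1}$ input bits, clipped to $\mathcal I$. Let $X$ be the sum of input block $j$. Let $\hat\sigma,\hat\tau$ be the values of $\sigma,\tau$ at $\hat\mu$, and let $\varrho$ be $g'(\hat\mu)\hat\sigma/\hat\tau$ clipped to $[-1,1]$. With a fresh $U$ as in (15) and a fresh standard normal $G$, compute
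$$\ell_{j+1}g(\hat\mu)+\hat\tau\sqrt{\ell_{j+1}}\Big(\varrho\,\frac{X+U-\ell_j\hat\mu}{\hat\sigma\sqrt{\ell_j}}+\sqrt{1-\varrho^2}\,G\Big).\tag{16}$$
Round this to the nearest integer in $[0,\ell_{j+1}]$. Output block $j+1$ is a uniformly random string with that many ones.

*Coupling.* Condition on the input blocks before $j$ and on all randomness used for earlier output blocks. By (15), the variable (16) is within total variation $C\ell_j^{-1/2}$ of a normal variable with mean $\ell_{j+1}q$, where
$$q=g(\hat\mu)+\varrho\sqrt{\ell_j/\ell_{j+1}}\;\frac{\hat\tau}{\hat\sigma}\,(\mu-\hat\mu).$$
The variance of this normal variable is $\ell_{j+1}\big(q(1-q)+O(|\hat\mu-\mu|)\big)$. Using (15) again, the output count is within total variation $C(\ell_j^{-1/2}+|\hat\mu-\mu|)$ of $\mathrm{Bin}(\ell_{j+1},q)$. We may clip $q$ to a compact neighborhood of $g(\mathcal I)$ in $(0,1)$. This matters only when $|\hat\mu-\mu|\ge c$, and the bound is then trivial.

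Couple each block maximally with a conditionally i.i.d. $\mathrm{Ber}(q)$ block. The total failure probability is $O(\ell_0^{-1/2})=o(1)$. The required filtration reveals the coupled bits one at a time. It reveals input block $j$, and the randomness used with it, only at the end of output block $j+1$.

*The two sums.* Taylor expansion gives
$$|q-g(\mu)|\le\frac\tau\sigma\big((a-1)_++O(h)\big)|\hat\mu-\mu|+C|\hat\mu-\mu|^2.$$
Summed over blocks, $\ell_{j+1}|\hat\mu-\mu|^3$ has bounded expectation. By Markov's inequality, this proves the cubic bound and controls the higher-order terms in the quadratic sum.

Let $S_j$ be the standardized sum of the first $L_j$ input bits. Then $(\hat\mu-\mu)^2/\sigma^2\le S_j^2/L_j$. It remains to bound $\sum_j(\ell_{j+1}/L_j)S_j^2$, which has at most $1+h^{-1}\log m$ relevant terms.

The coefficients $\ell_{j+1}/L_j$ are bounded and tend to $e^h(e^h-1)$. So the mean of the sum is at most $(1+O(h)+o(1))\log m$. For $i\le j$, independence of increments gives
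$$\mathrm{Cov}(S_i^2,S_j^2)=\frac{L_i}{L_j}\mathrm{Var}(S_i^2)\le Ce^{-h(j-i)}.$$
So the variance of the sum is $O(\log m)$. Apply Chebyshev's inequality and take $h$ small. ∎

**Proof of Lemma 5.6.** Draw one hidden uniform variable $\Xi\in[0,1]$. Replace each input bit, with probability $\chi$, by a $\mathrm{Ber}(\Xi)$ bit. The new stream is a mixture of i.i.d. streams, with mean uniform on $[(1-\chi)\mu,(1-\chi)\mu+\chi]$. Its law is therefore within total variation $|\mu-u|/\chi$ of its law in the case $\mu=u$.

Let $q_i$ be the probability that bit $i$ of the new stream is one given its earlier bits, computed as if $\mu=u$. Then $|q_i-u|\le\chi$. If $q_i>u$, turn a one into a zero with probability $(q_i-u)/q_i$. Otherwise, turn a zero into a one with probability $(u-q_i)/(1-q_i)$.

When $\mu=u$, every output bit has conditional mean $u$, so the output is i.i.d. The general case follows by data processing. Both stages change a bit with probability $O(\chi)$. ∎

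**Proof of Theorem 4.2.** Fix $\theta\in\Theta$ and a number $\gamma>D^+/2$, to be specified. Let $M_t$ be the number of the first $t$ episodes that do not use $\pi_\dagger$. For $\theta'$ in a compact neighborhood of $\Theta$, the decoys $\eta^{\theta'}$ have a uniform margin. Write $\Pr_{\theta'}$ for the unattacked run in $(P,\eta^{\theta'})$. Efficiency gives, uniformly in $\theta'$,
$$\mathbb E_{\theta'}M_t\le t^{\alpha+o(1)}.\tag{17}$$

*Step 1: few possible decoys.* Put $\delta=m^{-1/2}(\log m)^{1/4}$. By Chebyshev's inequality, with probability $1-o(1)$ every fixed anchor has an estimate within $\delta$ of $\langle\phi_z,\theta\rangle$.

To a list of such anchors, associate the point $\theta'$ nearest to $\theta$ that matches the fixed estimates and agrees with $\theta$ on the features of the updated anchors. Then $\|\theta'-\theta\|\le C\delta$. Because the estimates are rounded, $\theta'$ belongs to a deterministic set $\mathcal L$ of size $(\log m)^{O(1)}$.

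*Step 2: an ideal process.* Replace every tracker's output by the coupled sequence of Lemma 5.5. Replace every relabeled stream by fresh i.i.d. $\mathrm{Ber}(\hat R_z)$ bits. The input of a relabeler is used by no other part of the attack, and $\delta/\chi\to0$. So the real and ideal processes can be coupled to agree with probability $1-o(1)$.

In the ideal process, combine the trackers' filtrations with the history of the interaction. Reveal a tracker's remaining past input only when its pair is settled, after which the tracker is no longer used. Different trackers use independent inputs and randomness. Hence every reported bit has a conditional mean $q$, which is one of the following:

- the tracker's $q_i$;
- the true mean $R_z^\theta$;
- the settled value $g_z(\hat R_z)$.

Compare these means with $\eta^{\theta'}$, where $\theta'$ comes from the anchors at the end of the period under consideration. Each pair has at most $m$ unsettled visits, and $m\delta^2=o(\log m)$. By Lemma 5.5, (3) and Minkowski's inequality, if $\omega$ and the trackers' $\epsilon$ are small, then with probability $1-o(1)$,
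$$\sum_{\text{unsettled visits}}\mathrm{Ren}\big(q\,\|\,\eta_z^{\theta'}\big)\le\gamma\log m.\tag{18}$$

*Step 3: change of measure.* Fix $\theta'\in\mathcal L$ and a bounded stopping time of the learner's transcript. Let $A$ be an event of the transcript up to that time. Let $\mathcal G$ be the event that the Rényi sum over all visits up to that time is at most $1+\gamma\log m$. Let $L$ be the likelihood ratio in (4), with reference means $\eta^{\theta'}_z$.

Reweighting by $1/L$ gives every reward the conditional mean $\eta_z^{\theta'}$. It leaves the conditional laws of transitions and of the learner's choices unchanged. So $\mathbb E[\mathbf 1_A/L]=\Pr_{\theta'}[A]$. By (4), $\mathbb E[L^\omega\mathbf 1_{\mathcal G}]\le(em^\gamma)^\omega$. Hölder's inequality yields
$$\Pr[A\cap\mathcal G]\le\big(em^\gamma\Pr\nolimits_{\theta'}[A]\big)^{\omega/(1+\omega)}.\tag{19}$$
We will sum this bound over $\theta'\in\mathcal L$.

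*Step 4: part (b).* Use freeze mode. Let $\beta=(D^++\alpha)/(D^++1)$, $m=\lceil T^{2(1-\beta)}\rceil$ and $\gamma=D^+/2+\epsilon/4$. Settled visits have mean exactly $\eta_z^{\theta'}$, so they add nothing to (18).

Since $D^+(1-\beta)=\beta-\alpha$, we have $m^\gamma\le CT^{\beta-\alpha+\epsilon/2}$. For $A=\{M_T>T^{\beta+3\epsilon/4}\}$, (17) gives $m^\gamma\Pr_{\theta'}[A]\le T^{-\epsilon/4+o(1)}$. By (19), $\Pr[A]=o(1)$.

Off-target visits cost at most $(1+\lambda)HM_T$. Relabeling costs $O(\chi T)=O(T^\beta\log T)$ in expectation. Markov's inequality completes the proof of (b).

*Step 5: part (a).* Use follow mode. Choose $\gamma>D^+/2$ and $\zeta>0$ with $\gamma+\zeta<1-\alpha$. Let $t_*$ be the first $t\ge m$ with $M_t>t^{1-\zeta}$. Here $\eta^{\theta'}=R^\theta$ on $Z_\dagger$, so on-target visits add nothing to the Rényi sum.

For $m<t\le t_*$, at least $t/2$ earlier episodes use $\pi_\dagger$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the updated estimates have error at most $C\sqrt{\log t/t}$ at all such $t$. Summing over dyadic intervals, settled off-target visits up to $t_*$ therefore add at most
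$$C\sum_{m<t\le t_*}\mathbf 1[\pi_t\ne\pi_\dagger]\frac{\log t}t\le Cm^{-\zeta}\log m\le1$$
to (18). Hence there is one event of probability $1-o(1)$ on which, for every $T\ge m$, the event $\mathcal G$ holds at time $\min\{t_*,T\}$ for some $\theta'\in\mathcal L$.

By (17) and Markov's inequality on dyadic intervals, $\Pr_{\theta'}[t_*<\infty]\le m^{\alpha-1+\zeta+o(1)}$. Apply (19) to $A=\{t_*\le T\}$ and let $T\to\infty$. This gives $\Pr[t_*<\infty]=o(1)$.

Now fix $m$ and $\epsilon>0$. Apply (19) to $A_i=\{t_*>2^i,\ M_{2^i}>2^{i(\alpha+\epsilon)}\}$. The resulting bounds are summable in $i$. By the Borel–Cantelli lemma, applied for each rational $\epsilon$, we have $M_T\le T^{\alpha+o(1)}$ almost surely on the good events above. Since $\mathrm{Cost}(T)\le(1+\lambda)HM_T$, this proves (a).

*Step 6: part (c).* Replace the trackers by one shared predictor. On unsettled off-target visits, run Vovk's (1990) aggregating algorithm on the true rewards, using a $1/m$-net of $\Theta$ as experts. For outcomes and predictions in $[0,1]$, its square-loss regret against $N$ experts is at most $\frac12\log N$.

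Here $N\le Cm^d$, and there are at most $|Z|m$ rounds. Let $\hat r_i$ be the prediction, $r_i$ the true reward and $\mu_i$ its mean, and put $x_i=\hat r_i-\mu_i$. Comparing with the net point nearest to $\theta$ gives
$$\sum_i\big(x_i^2-2x_i(r_i-\mu_i)\big)\le\tfrac d2\log m+O(1).$$
By Hoeffding's lemma and Ville's inequality, with probability at least $1-1/m$,
$$\sum_i2x_i(r_i-\mu_i)\le\tfrac12\sum_ix_i^2+\log m.$$
Hence $\sum_ix_i^2\le(d+2)\log m+O(1)$.

Report a fresh bit whose mean is $\hat r_i-\Delta_z$ clipped to $[c_0,1-c_0]$. For $\omega=1$ we have $\mathrm{Ren}(q\|q')\le(q-q')^2/(q'(1-q'))$. So (18) holds for every $\gamma>2(d+2)/c_0$, and Steps 3 and 4 apply unchanged. ∎

## E Proofs of the corollaries

**Proof of Corollary 4.1.** The class lies on two disjoint smooth graphs over $\theta$, and the only decoy for $R^\theta$ is $\eta^\theta$. Restricted to $Z_\dagger$, both $V_w(R^\theta)$ and $V_w(\eta^\theta)$ are diagonal.

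Let $\sigma_s^2$ and $\tau_s^2$ be the variances of the rival reward at $s$ under $R^\theta$ and $\eta^\theta$. Let $\pi_0$ play the target action with probability $\epsilon$. The ratio of the $s$-th diagonal entries is
$$\frac{\epsilon/(\theta_s(1-\theta_s))+(1-\epsilon)(g_s'\Phi_s')^2/\tau_s^2}{\epsilon/(\theta_s(1-\theta_s))+(1-\epsilon)(\Phi_s')^2/\sigma_s^2}.$$
As $\epsilon\to0$, this converges uniformly to $a_{s,1}(R^\theta)^2$. Take the rows of $B$ to be rescaled coordinate vectors. As $\epsilon\to0$ and the box shrinks, we get $\liminf D\ge D_*$ and $D^+\to D_*$.

The table now follows from Lemma 4.1 and Theorems 4.1 and 4.2. The entries $T^\alpha$ cannot be improved, since AUDIT always makes $\Omega(T^\alpha)$ audits and each leaves $Z_\dagger$ with constant probability. ∎

**Proof of Corollary 4.2.** Take $S=d-1$ equally likely states, target action $0$ and rival action $1$. Let $\mathcal R$ consist of the vectors in $[0.01,0.99]^Z$ of the form
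$$R_{s,0}=\theta_s,\qquad R_{s,1}=\theta_s+\theta_0.$$
Let $\nu$ be uniform on $\theta_s\in[0.08,0.1]$ and $\theta_0\in[0.4,0.42]$. Lowering $\theta_0$ by $0.45$ gives a strict decoy. Every decoy has $\theta_0\le0$, so all its reward variances are at most $0.09$. Under $R$, target variances are at least $0.0736$ and rival variances are at least $0.2496$.

Let $\pi_0$ play the target action with probability $0.01$. For $x\in\mathbb R^S$ with zero sum, let $b$ equal $x$ on $Z_\dagger$ and zero elsewhere. Every tangent vector $u$ satisfies $\langle b,u\rangle=\sum_sx_su_{s,1}$. So (1) and Cauchy–Schwarz give, for every decoy $\eta$,
$$b^\top V_w(\eta)b\le\frac{0.09}{0.99}S\|x\|_2^2=\frac{S\|x\|_2^2}{11}.$$
Choosing $u_{s,0}=u_{s,1}=x_s$ in (1) gives
$$b^\top V_w(R)b\ge\frac{S\|x\|_2^2}{0.01/0.0736+0.99/0.2496}\ge\frac{S\|x\|_2^2}{4.11}.$$
Take $S-1$ orthogonal zero-sum vectors with $\|x\|_2^2=11/S$. Then
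$$D\ge(d-2)\big(\sqrt{11/4.11}-1\big)^2>0.4(d-2).$$
For $d\ge7$ this gives $D>2$ and $D/(D+1)>1-2.5/d$. Apply Theorem 4.1 with $\alpha=0$. By Lemma 5.1, both the regret and the expected cost of the attack in Lemma 4.1 are $O(\log^{k+1}T)$.

For the last statement, take one state and features $(1,0),(1,1),(1,2)$, with the first arm as target. For small $\epsilon$, let $\mathcal R$ consist of the linear vectors in $[\epsilon/4,1-\epsilon/4]^3$. Let $\nu$ be uniform on $\theta_1\in[\epsilon/2,\epsilon]$ and $\theta_2\in[0.24,0.25]$. Setting $\theta_2=-\epsilon/16$ gives a strict decoy, and every decoy has all its means at most $\epsilon$.

Let $w=(\epsilon,\frac{1-\epsilon}2,\frac{1-\epsilon}2)$ and $b=(1,0,0)$. Tangent vectors satisfy $u_1=2u_2-u_3$, so $b^\top V_w(\eta)b=O(\epsilon)$. Choosing $u=(1,1,1)$ in (1) gives $b^\top V_w(R)b=\Omega(1)$. Hence $D\to\infty$ as $\epsilon\to0$, and Theorem 4.1 gives any exponent below one. ∎
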